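# Optimal Delay Compression for Convex Safety Control, with Delay-Independent Certificates for Polynomial Systems That Return in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety controllers for discrete-time systems with state delays are usually designed either on the full history, whose dimension grows with the delay, or through a structured certificate of unknown conservatism. We remove this trade-off in two settings.

The first consists of linear parameter-varying systems with $d$ known constant delays and convex constraints. It includes the parameterization used in data-driven Krasovskii design for polynomial systems. For every $R\ge2$, the delays can be replaced by delays of length $O(R^d)$, and the infinite horizon by $O(R^{d+1})$ steps. The largest disturbance that any causal controller can tolerate then changes by at most $c/R$, where $c$ is explicit and independent of the delays. A controller for the true delays is obtained by averaging shifted copies of the short-delay controller. For every $d$, this rate is optimal among replacements that do not depend on the plant.

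The second setting keeps the exact polynomial dynamics, with one delay, compact semialgebraic constraints, and coefficients known only through noisy data. After an arbitrarily small reduction of the disturbance bound, one finite certificate covers every delay $h$ for which some controller safely returns the history to the initial set within a fixed number of delay intervals. For a fixed feedback that is safe for all large delays, a settling time $o(h\log h)$ suffices, whereas $O(h\log h)$ does not.

## I. Introduction

A state delay of $h$ steps turns a plant of dimension $n$ into one of dimension $n(h+1)$. Computing a maximal safe set is expensive even in moderate dimension, so long delays put exact safety synthesis out of reach. The question studied here is whether the growth with $h$ is intrinsic.

Barrier certificates were extended to delayed systems in [3], [4]. Akbarzadeh, Ashoori, Nejati and Lavaei [1] recently proposed robust Krasovskii control barrier certificates (RK-CBC) of the form

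$$x^\top Px+\kappa\sum_{i=1}^h\lambda^i x_i^\top Px_i,\qquad \kappa,\lambda\in(0,1),\tag{1}$$

for polynomial systems known through one noisy trajectory. A stochastic counterpart appears in [2]. Since the sum telescopes, the design conditions involve only two states and their size does not depend on $h$. These conditions are only sufficient, and [1] presents the restrictive form (1) as the price of a delay-independent size.

Related work shows the same tension. The low-dimensional invariance notions surveyed in [5] are conservative. Symbolic models [6] discretize the whole history. Converse results for barrier certificates and abstractions [7], [8] concern a fixed state dimension. Exact reductions exist for *input* delays of linear systems [9], and long disturbance preview is quantified in [10], but neither treats a state that feeds back through a delay. Finite games with delayed control are studied in [11]. For state delays, a complete hierarchy exists for strong delay-independent *stability* of linear time-invariant systems [12]. It does not address hard constraints or nonlinear controllers.

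**Original contributions.** We compare designs of delay-independent size with arbitrary causal controllers, which may be nonlinear, use the whole past, and be tailored to the delay.

1. For parameter-varying systems with convex constraints, we prove a compression theorem with an explicit controller and a two-sided error bound (Theorems 1 and 2). Replacement delays of length at most $H$ give an error $O(H^{-1/d})$. No plant-independent replacement has a better order (Theorem 3). For a polynomial plant, the controller is safe, and it is near-optimal relative to the parameterization of [1].
2. For exact polynomial dynamics with one delay, we prove a converse theorem under a return time linear in $h$, with an arbitrarily small loss in the disturbance bound (Theorem 4). For a fixed feedback that is safe for all large delays, a settling time $o(h\log h)$ suffices (Theorem 5), and this threshold is sharp (Section V-B).

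Several ingredients come from other fields. Averaging over a large box is the idea behind transference in harmonic analysis [13]. Replacing a vector by a short one with the same sign pattern goes back to Frank and Tardos [14]. Section IV uses abstraction with a margin [8], regular invariants [15], [16], and the crossing-sequence argument for one-tape machines and iterated transducers [17], [18]. To our knowledge, the results they yield here for state-delayed systems are new.

## II. System Description

### A. Notation and Preliminaries

We fix a norm $\|\cdot\|$ on $\mathbb R^n$ and write $\mathbb B(z,r)$ for its closed balls. The positive integers are denoted by $\mathbb N^+$, the unit vectors by $e_j$, and the inner product by $\ell\cdot v$. Inputs and disturbances carry the time index of the state they produce.

### B. Polynomial System with State Delays

**Definition 1 (Plant).** Given $d\ge1$ and known *lags* $\ell=(\ell_0,\dots,\ell_d)\in(\mathbb N^+)^{d+1}$, the plant is

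$$x(k)=\theta Z(\xi(k),u(k))+w(k),\qquad \xi(k)=\big(x(k-\ell_0),\dots,x(k-\ell_d)\big),\tag{2}$$

for $k\ge1$. Here $Z(\xi,u)=[\mathcal M(\xi);\mathcal G(\xi)u]$ is a known polynomial dictionary with $\mathcal M(0)=0$, and $\theta=[A\;\,B]$ is unknown. The *initial history* consists of the states $x(k)$ with $1-\|\ell\|_\infty\le k\le0$.

The system of [1] with delay $h$ has $\ell=(1,h+1)$. A trajectory of length $\mathtt T$, recorded under $\|w\|^2\le\delta$, confines $\theta$ to

$$\Sigma=\big\{\theta:\ \|x(k)-\theta Z(\xi(k),u(k))\|^2\le\delta,\ \ k=1,\dots,\mathtt T\big\}.$$

This set is compact when the recorded regressors span their space. We only assume that $\Sigma$ is nonempty and compact, so a known model is included as a singleton.

**Definition 2 (Robust Safety Property).** Fix a compact safe set $\mathcal S\subset\mathbb R^n$, a nonempty initial set $\mathcal X_a\subseteq\mathcal S$, and a nonempty input set $\mathcal U\subseteq\mathbb R^m$. A *controller* is any map from the observed past to $\mathcal U$. For $t\in\mathbb N^+\cup\{\infty\}$, a system is *$(r,t)$-safe* if some controller keeps $x(k)\in\mathcal S$ for $1\le k\le t$. This must hold for all initial histories with entries in $\mathcal X_a$, all admissible parameters, and all disturbances with $\|w(k)\|\le r$.

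Following [1], write $\mathcal M(\xi)=\sum_jL_j(\xi)\xi_j$ with polynomial matrices $L_j$. Set $\mathcal A_j(\theta,\xi)=AL_j(\xi)$ and $\mathcal B(\theta,\xi)=B\mathcal G(\xi)$.

**Definition 3 (Scheduled System).** The scheduled system $\Upsilon_\ell$ is

$$x(k)=\sum_{j=0}^d\mathcal A_j(\theta(k),\xi(k))\,x(k-\ell_j)+\mathcal B(\theta(k),\xi(k))\,u(k)+w(k),\tag{3}$$

where $\theta(k)\in\Sigma$ and $\xi(k)\in\mathcal S^{d+1}$ are now arbitrary sequences. The controller sees $\xi(k)$ before choosing $u(k)$, but does not see $\theta(k)$ or $w(k)$. The *safety margin* $r^*(\ell,t)$ is the supremum of all $r\ge0$ for which $\Upsilon_\ell$ is $(r,t)$-safe, with $\sup\emptyset=0$.

**Remark 1.** A safety controller for (3) is also one for (2), since it can be fed the actual delayed states as $\xi(k)$. For a known linear plant the two problems coincide. The design in [1] is itself a design for (3), because its matrix inequality is imposed for all values of $\xi$ and all data-consistent matrices with one common $P$. Section III uses only boundedness of the matrices in (3), so it applies to any bounded parameter-varying system of this form.

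## III. Delay Compression

In this section $\mathcal S$ and $\mathcal U$ are convex. Define

$$c=\sup_{\theta\in\Sigma,\ \xi\in\mathcal S^{d+1}}\ \sum_{j=0}^d\ \max_{a,a'\in\mathcal S}\|\mathcal A_j(\theta,\xi)(a-a')\|.$$

This constant does not depend on the lags. No stability or controllability assumption is made.

**Definition 4 ($R$-Equivalence).** Let $R\ge2$ be an integer. Two lag vectors $\ell,\ell'$ are *$R$-equivalent* if $\operatorname{sign}(\ell\cdot v)=\operatorname{sign}(\ell'\cdot v)$ for every $v\in\mathbb Z^{d+1}$ with $\|v\|_\infty\le R-1$. Here $\operatorname{sign}0=0$.

**Lemma 1 (Short Surrogate Lags).** *Every $\ell$ is $R$-equivalent to some $\ell'\in(\mathbb N^+)^{d+1}$ with $\|\ell'\|_\infty\le(d+1)!\,(R-1)^d$. If $\ell=(1,h+1)$ and $h+1\ge R$, one can take $\ell'=(1,R)$.*

*Proof.* Let $V$ be the set of test vectors in Definition 4, and consider the cone

$$\{y\in\mathbb R^{d+1}:\ y\cdot v\ge0\text{ for all }v\in V\text{ with }\ell\cdot v\ge0\}.$$

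It contains $\ell$. It lies in the nonnegative orthant because $e_j\in V$, so it is generated by its extreme rays. Each extreme ray is orthogonal to $d$ linearly independent vectors of $V$. By Cramer's rule, it has an integer generator with entries at most $d!\,(R-1)^d$.

By Carathéodory's theorem, $\ell$ is a positive combination of at most $d+1$ such generators. Let $\ell'$ be their sum. If $\ell\cdot v=0$, every generator is orthogonal to $v$, since $-v\in V$. If $\ell\cdot v>0$, every generator has a nonnegative product with $v$, and at least one chosen generator has a positive product. Hence the signs agree, and taking $v=e_j$ gives $\ell'_j\ge1$.

For the last claim, both $v_0+(h+1)v_1$ and $v_0+Rv_1$ have the sign of $v_1$ when $v_1\ne0$, and the sign of $v_0$ otherwise. ∎

The next theorem is the central result. It turns a finite-horizon controller for the surrogate into an infinite-horizon controller for the true lags.

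**Theorem 1 (Robust Safety Guarantee).** *Let $\mathcal S$ and $\mathcal U$ be convex, let $\ell$ and $\ell'$ be $R$-equivalent, and set*

$$t=1+(R-1)\sum_{j=0}^d\ell'_j.\tag{4}$$

*If $\Upsilon_{\ell'}$ is $(r,t)$-safe and $r\ge c/R$, then $\Upsilon_\ell$ is $(r-c/R,\infty)$-safe.*

*Proof.* Let $\pi$ be the controller for $\Upsilon_{\ell'}$. Put $\Lambda=\{0,\dots,R-1\}^{d+1}$, and write $\operatorname{avg}_v$ for the uniform average over $v\in\Lambda$. We keep the true state equal to an average of simulated surrogate states.

*Step 1: Copies and their clocks.* For each $s\in\mathbb Z$, define the set of *active times*

$$I_s=\{s+\ell\cdot v:\ v\in\Lambda\}.$$

Differences of points of $\Lambda$ are test vectors in Definition 4. Hence $s+\ell\cdot v\mapsto\ell'\cdot v$ is well defined and strictly increasing on $I_s$.

Add a constant to this map so that the least positive element of $I_s$ is sent to $1$. If $I_s$ has no positive element, send its largest element to $0$ instead. Call the resulting map $\tau_s$. Then $\tau_s(k)\ge1$ exactly when $k\ge1$, and $\tau_s(k)\le t$ on $I_s$.

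For each $s$, the controller simulates a trajectory $z_s$ of $\Upsilon_{\ell'}$ under $\pi$. When $k\in I_s$ belongs to the initial history, set $z_s(\tau_s(k))=x(k)$. At all other nonpositive times, set $z_s=x(0)$. These values lie in $\mathcal X_a$. We will use only admissible parameters and disturbances of norm at most $r$, so every copy remains in $\mathcal S$ up to its own time $t$.

For $v\in\Lambda$ and $s=k-\ell\cdot v$, define

$$y(k,v)=z_s(\tau_s(k)),\qquad y_j(k,v)=z_s(\tau_s(k)-\ell'_j).$$

We maintain the identity

$$x(k)=\operatorname{avg}_v\,y(k,v).\tag{5}$$

It holds on the initial history by construction. Let $k\ge1$, and suppose that it holds at earlier times. Suppose also that each copy has been simulated only up to its latest positive active time before $k$, if it has one.

*Step 2: The input.* For each $s$ with $k\in I_s$, advance $z_s$ under $\pi$ to its own time $\tau_s(k)-1$. In these intermediate steps, use zero disturbance and any admissible parameters. The copy has not yet passed that time, because $\tau_s$ is increasing.

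Give the copy the actual scheduling value $\xi(k)$, and let $u_s$ be the input that $\pi$ returns. Apply

$$u(k)=\operatorname{avg}_v\,u_{k-\ell\cdot v}\in\mathcal U.\tag{6}$$

*Step 3: The mismatch.* Suppose that $v_j\ge1$ and $s=k-\ell\cdot v$. Then $k-\ell_j=s+\ell\cdot(v-e_j)$ belongs to $I_s$, and $\tau_s(k-\ell_j)=\tau_s(k)-\ell'_j$. Therefore

$$y_j(k,v)=y(k-\ell_j,v-e_j).$$

Now substitute (5) at time $k-\ell_j$ into

$$D_j:=x(k-\ell_j)-\operatorname{avg}_v\,y_j(k,v).$$

All terms cancel except those on the face $v_j=R-1$ in the first average and on the face $v_j=0$ in the second. Each face is a fraction $1/R$ of $\Lambda$. Since $\mathcal S$ is convex, $D_j=(a-a')/R$ for some $a,a'\in\mathcal S$.

*Step 4: The update.* After observing $x(k)$, choose any $\hat\theta\in\Sigma$ and $\hat w$ with $\|\hat w\|\le r-c/R$ that satisfy (3) at time $k$. The true values show that such a pair exists. Put

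$$\tilde w=\hat w+\sum_{j=0}^d\mathcal A_j(\hat\theta,\xi(k))D_j.$$

By Step 3, $\|\tilde w\|\le r$. Advance every active copy by one step with its input $u_s$ and the common data $(\hat\theta,\xi(k),\tilde w)$. With all matrices evaluated at $(\hat\theta,\xi(k))$, averaging gives

$$\operatorname{avg}_v\,y(k,v)=\sum_j\mathcal A_j\big(x(k-\ell_j)-D_j\big)+\mathcal Bu(k)+\tilde w=x(k).$$

Thus (5) holds for all $k$. Every $y(k,v)$ lies in the convex set $\mathcal S$, and so does $x(k)$. ∎

Since $R$-equivalence is symmetric, the same construction proves a converse.

**Theorem 2 (Near-Losslessness).** *Let $\mathcal S$ and $\mathcal U$ be convex, let $\ell,\ell'$ be $R$-equivalent, and let $t$ be given by (4). Then*

$$|r^*(\ell,\infty)-r^*(\ell',t)|\le c/R.$$

*In particular, for one delay and every $h\ge R-1$,*

$$\big|r^*\big((1,h+1),\infty\big)-r^*\big((1,R),R^2\big)\big|\le c/R.$$

*Proof.* Theorem 1 gives $r^*(\ell,\infty)\ge r^*(\ell',t)-c/R$. An infinite-horizon controller for $\ell$ is safe on every finite horizon. Applying Theorem 1 with the two lag vectors exchanged therefore gives

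$$r^*(\ell',t)\ge r^*(\ell',\infty)\ge r^*(\ell,\infty)-c/R.$$

For $\ell'=(1,R)$, formula (4) gives $t=R^2$. ∎

### A. Optimality of the Rate

By Lemma 1 and Theorem 2, surrogate lags of length at most $H\ge(d+1)!$ achieve an error of at most $c\,((d+1)!/H)^{1/d}$. These surrogates depend only on $\ell$ and $H$. The next theorem shows that no such rule has a better exponent.

**Theorem 3 (Optimality).** *For every $d\ge1$ there are $d+1$ known linear plants, with polytopic constraints and $c=2(d+1)$ in the maximum norm, that have the following property. For every $H\in\mathbb N^+$ there is a lag vector $\ell$ such that, for each $\ell'$ with $\|\ell'\|_\infty\le H$, one of the plants satisfies*

$$r^*(\ell',t)-r^*(\ell,\infty)\ge\frac{H^{-1/d}}{4(d+1)^2}\qquad\text{for all }t.$$

*Proof.* For $i\in\{0,\dots,d\}$, let $\chi_i=-1$ and $\chi_j=1$ for $j\ne i$. Plant $i$ has scalar coordinates

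$$x_j(k)=\chi_j\,x_j(k-\ell_j)+u_j(k)+w_j(k),\qquad j=0,\dots,d.\tag{7}$$

Take $\mathcal X_a=\{0\}$, $\mathcal S=[-1,1]^{d+1}$, and $\mathcal U=\{u\in[-2,2]^{d+1}:\sum_ju_j=0\}$.

*Widely separated lags have a small margin.* Let $\ell_j=M^j$ with $M$ even, and let $\omega=\pi/M^i$. Then $\omega\ell_j$ is a multiple of $2\pi$ for $j>i$, equals $\pi$ for $j=i$, and is at most $\pi/M$ for $j<i$. Hence

$$|\cos\omega k-\chi_j\cos\omega(k+\ell_j)|\le\pi/M\qquad\text{for all }j,k.$$

Apply $w_j(k)=r\cos\omega k$ in every coordinate. Sum (7) over $j$, which eliminates the input. Multiply by $\cos\omega k$ and average over an increasingly long time interval. If the state stays in $\mathcal S$, the boundary terms vanish in the limit, and $(d+1)r/2\le(d+1)\pi/M$. Thus $r^*(\ell,\infty)\le2\pi/M$ for every plant.

*Short lags have a larger margin for one plant.* Let $\|\ell'\|_\infty\le H$ and $K=\lfloor((d+1)H)^{1/d}\rfloor\le2H^{1/d}$. On $\{0,\dots,K\}^{d+1}$, the map $v\mapsto\ell'\cdot v$ takes at most $(d+1)KH+1<(K+1)^{d+1}$ values. So there is a nonzero integer vector $g$ with $\ell'\cdot g=0$ and $\|g\|_\infty\le K$.

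After dividing $g$ by the greatest common divisor of its entries, some $g_i$ is odd. Choose plant $i$. Write $g=g^+-g^-$ for its positive and negative parts, both of which are nonzero.

The controller recovers each disturbance from the state and treats each of its components as a separate parcel. A parcel placed in coordinate $j$ reappears $\ell'_j$ steps later, multiplied by $\chi_j$. A zero-sum input can then move it to any coordinate.

When a parcel first reappears, split it into equal halves. Send one half $g_j^+$ times through each coordinate $j$, and the other $g_j^-$ times, in a fixed order. The two routes take equal time because $\ell'\cdot g=0$. They produce opposite values because $g_i$ is odd. A final zero-sum input deletes both halves.

This closed loop is linear and time invariant. Its response to a unit impulse has total absolute sum at most $1+\|g\|_1/2\le\|g\|_1$. Consequently, $|x_j(k)|$ and $|x_j(k)-w_j(k)|$ are both at most $(d+1)r\|g\|_1$. If this number is at most $1$, the state lies in $\mathcal S$, and (7) gives $|u_j(k)|\le2$. Therefore

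$$r^*(\ell',t)\ge\frac1{(d+1)\|g\|_1}\ge\frac{H^{-1/d}}{2(d+1)^2}.$$

Any even $M\ge8\pi(d+1)^2H^{1/d}$ completes the proof. ∎

### B. Computation of the Certificate and Controller

Let $H=\|\ell'\|_\infty$, and let $\mathbf x^+$ denote the successor of a surrogate history $\mathbf x\in\mathcal S^H$. Starting from $\mathcal C_t=\mathcal S^H$, run the standard backward recursion [19]

$$\mathcal C_i=\big\{\mathbf x\in\mathcal S^H:\ \forall\xi\ \exists u\in\mathcal U\ \forall\theta\in\Sigma\ \forall w\in\mathbb B(0,r),\ \ \mathbf x^+\in\mathcal C_{i+1}\big\}.\tag{8}$$

By induction, $\mathcal C_i$ consists of the histories from which safety can be kept for $t-i$ more steps. Each $\mathcal C_i$ is convex, because $\mathbf x^+$ is affine in $(\mathbf x,u)$ for fixed $(\xi,\theta,w)$. The surrogate is $(r,t)$-safe exactly when $\mathcal X_a^H\subseteq\mathcal C_0$. These sets therefore form a convex certificate whose dimension and length are bounded independently of the true delays.

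> **Algorithm 1: Data-driven design by delay compression**
>
> 1. Form $\Sigma$ from the data, compute $c$, and choose $R\ge2$.
> 2. Choose $\ell'$ by Lemma 1 and $t$ by (4).
> 3. Run (8) with $r=\sqrt\delta+c/R$.
> 4. If $\mathcal X_a^H\subseteq\mathcal C_0$, return controller (6). It keeps every data-consistent plant (2) in $\mathcal S$ for all time.
> 5. Otherwise, report that $\Upsilon_\ell$ is not $(\sqrt\delta+2c/R,\infty)$-safe.

Both conclusions follow from Theorem 1, applied in the two directions.

**Remark 2.** For semialgebraic problem data with rational coefficients, Steps 3 and 4 can be carried out by quantifier elimination. We make no claim of efficiency in $R$ or $n$. Any cheaper sufficient design for the surrogate may be used in Theorem 1, at the cost of giving up Step 5. Online, (6) needs at most $R^{d+1}t$ simulated surrogate steps per sample. Its memory is linear in the true lags, like the history itself.

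## IV. Converse Certificates for the Exact Polynomial Dynamics

The scheduled system forgets that $\xi$ is the state and that $\theta$ is constant. We now keep both facts and drop convexity. Throughout this section, $\ell=(1,p)$ with $p=h+1\ge2$, and the norm is Euclidean. The sets $\mathcal S$, $\mathcal U$ and $\Sigma$ are compact and semialgebraic. We also fix a return set $\mathcal X_c$ with $\mathcal X_a\subseteq\mathcal X_c\subseteq\mathcal S$.

The weighted sum in (1) can be read from the product of the matrices $\left[\begin{smallmatrix}\lambda&x_i^\top Px_i\\0&1\end{smallmatrix}\right]$. We retain this product structure but use a finite monoid, that is, a finite set with an associative product and a unit.

**Definition 5 (Finite-Type RK-CBC).** A *finite-type RK-CBC for radius $r$* consists of:

- a finite partition $Q$ of $\mathcal S$, where $[x]$ denotes the cell of $x$;
- a finite monoid $\mathbb M$ and a map $\mu:\mathcal S\to\mathbb M$ that is constant on cells;
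- a finite family $\mathcal K$ of subsets of $\Sigma$, called *modes*, with $\Sigma\in\mathcal K$;
- a map $b:\mathcal K\times\mathbb M\to\{0,1\}$;
- finite tables $u=F(K,m,[x],[y])\in\mathcal U$ and $K^+=\nu(K,m,[x],[y],[x^+])\in\mathcal K$.

The requirement is as follows. For all $x,y\in\mathcal S$, $m\in\mathbb M$ and $K\in\mathcal K$ with $b(K,\mu(x)m\mu(y))=0$, and for all $\theta\in K$ and $x^+\in\mathbb B(\theta Z(x,y,u),r)$,

$$x^+\in\mathcal S,\qquad\theta\in K^+,\qquad b\big(K^+,\mu(x^+)\mu(x)m\big)=0.\tag{9}$$

The certificate *covers* $h$ if $b(\Sigma,\mu(x_0)\cdots\mu(x_h))=0$ on $\mathcal X_a^{h+1}$.

As in [1], condition (9) involves only two states, and its size does not depend on $h$. The mode records the parameters that the controller has not yet ruled out.

Taking $m=\mu(x_1)\cdots\mu(x_{h-1})$ in (9) shows that the conditions $\theta\in K$ and $b(K,\mu(x_0)\cdots\mu(x_h))=0$ persist in closed loop, and that the state stays in $\mathcal S$. Hence the plant is $(r,\infty)$-safe at every covered delay.

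Call $h$ *$(r,N)$-recurrent* if some controller has the following property. For every initial history in $\mathcal X_c^p$, every constant $\theta\in\Sigma$, and all disturbances of norm at most $r$, there is $k\in\{1,\dots,Np\}$ with

$$x(1),\dots,x(k)\in\mathcal S,\qquad(x(k),\dots,x(k-h))\in\mathcal X_c^p.$$

This controller may be adaptive, and it may be different for each $h$.

**Theorem 4 (Converse under Linear Return Time).** *For all $0\le r'<r$ and $N\in\mathbb N^+$, one finite-type RK-CBC for radius $r'$ covers every $(r,N)$-recurrent delay.*

**Theorem 5 (Converse for a Fixed Feedback).** *Let $F_0:\mathcal S^2\to\mathcal U$ and $h_0\ge1$. Consider (2) under $u(k)=F_0(x(k-1),x(k-p))$. Suppose that, for all $h\ge h_0$, all $\theta\in\Sigma$ and all disturbances of norm at most $r$, every trajectory from $\mathcal X_c^p$ stays in $\mathcal S$ and lies in $\mathcal X_c$ for $k\ge\tau(h)$. If $\tau(h)=o(h\log h)$, then for each $0\le r'<r$, one finite-type RK-CBC for radius $r'$ covers all $h\ge h_0$.*

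**Remark 3.** Recurrence follows from barrier functionals of any form that decay uniformly per delay interval. Suppose that safe closed loops admit functionals $V_h$ such that:

- $V_h\le\eta$ on $\mathcal X_c^p$;
- $V_h(\mathbf x^+)-\eta_1\le\lambda^{1/p}(V_h(\mathbf x)-\eta_1)$ along trajectories;
- $V_h\le\eta_0$ forces the current state into $\mathcal X_c$.

If $\eta$, $\eta_0>\eta_1$ and $\lambda\in(0,1)$ are independent of $h$, the state settles in $\mathcal X_c$ within a fixed number of delay intervals. Theorem 4 then replaces the whole family $(V_h)$ by one certificate.

### A. A Game on Words

Let $L$ be a Lipschitz constant of $(\theta,x,y,u)\mapsto\theta Z(x,y,u)$ on $\Sigma\times\mathcal S^2\times\mathcal U$, with respect to the maximum of the four distances. Choose $\rho>0$ with $(2L+1)\rho\le r-r'$.

Partition $\Sigma$, $\mathcal S$ and $\mathcal U$ into finitely many nonempty semialgebraic cells of diameter at most $\rho$. Let $Q$ be the set of state cells. Choose a representative in each cell, denoted by a bar, and take $\bar a\in\mathcal X_c$ whenever the state cell $a$ meets $\mathcal X_c$.

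For a parameter cell $\gamma$, state cells $a,a'$, and an input cell $\sigma$, define

$$E(\gamma,a,a',\sigma)=\mathbb B\big(\bar\gamma Z(\bar a,\bar a',\bar\sigma),\,r'+L\rho\big).$$

For every $(\theta,x,y,u)$ in these cells,

$$\mathbb B(\theta Z(x,y,u),r')\subseteq E,\qquad E+\mathbb B(0,\rho)\subseteq\mathbb B(\theta Z(x,y,u),r).\tag{10}$$

A *position* is a pair $(K,a_0\cdots a_h)$ with $h\ge1$ arbitrary. Here $K$ is a nonempty set of parameter cells, identified with its union, and $a_0$ is the cell of the newest state.

An input cell $\sigma$ is *admissible* if $E(\gamma,a_0,a_h,\sigma)\subseteq\mathcal S$ for all $\gamma\in K$. Its *outcomes* are the pairs $(K^+,a^+)$ for which

$$K^+=\{\gamma\in K:\ a^+\text{ meets }E(\gamma,a_0,a_h,\sigma)\}\ne\emptyset.$$

The next position is $(K^+,a^+a_0\cdots a_{h-1})$.

For a set $W$ of positions, let $\operatorname{Pre}(W)$ consist of the positions with an admissible input all of whose outcomes lead into $W$. Put $W_0=W$ and $W_{i+1}=W\cup\operatorname{Pre}(W_i)$. Thus $W_i$ is the set from which $W$ can be forced within $i$ steps, and $(W_i)_j=W_{i+j}$. Define

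$$\Phi(W)=\{(K,\omega):\ (K,\omega)\in W_{|\omega|}\},$$

where $|\omega|$ is the length of the word $\omega$. On words of length $p$, the set $\Phi^N(W)$ equals $W_{Np}$.

We call $W$ *regular* if, for each $K$, a finite automaton accepts its words. We use three standard facts [20]:

- Regularity is equivalent to the existence of a product-preserving map $\mu$ from words onto a finite monoid, and a set $P$, such that a position $(K,\omega)$ lies in $W$ exactly when $(K,\mu(\omega))\in P$.
- Regular sets are closed under Boolean operations.
- The lengths occurring in a regular set form an eventually periodic set, so the words with those lengths form a regular set.

If $W$ is regular, so is $\operatorname{Pre}(W)$, because membership depends only on $K$, $a_0$, $a_h$ and $\mu(a_0\cdots a_{h-1})$. The operator $\Phi$ iterates $\operatorname{Pre}$ an unbounded number of times, but it too preserves regularity.

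**Lemma 2 (One Delay Interval).** *If $W$ is regular, then $\Phi(W)$ is regular.*

*Proof.* Let $\mu$ and $P$ describe $W$, and fix $\omega=a_0\cdots a_h$. With $i$ of the $p$ steps remaining, the word has the form $\omega'a_0\cdots a_{i-1}$, where $|\omega'|=p-i$. Summarize such a position by $(K,a,\mu(\omega'))$, where $a$ is the first letter of the whole word.

Set $n_0=1$ and $n_{i+1}=n_i\mu(a_i)$. Let $G_0$ consist of the triples $(K,a,m)$ with $(K,m)\in P$. Let $G_{i+1}$ consist of the triples $(K,a,m)$ satisfying at least one of the following:

- $(K,mn_{i+1})\in P$;
- some input admissible for mode $K$ and end letters $a,a_i$ has $(K^+,a^+,\mu(a^+)m)\in G_i$ for every outcome.

The word $\omega'a_0\cdots a_i$ ends in $a_i$, and its successors have the form $a^+\omega'a_0\cdots a_{i-1}$. By induction on $i$, a position with $i$ steps remaining lies in $W_i$ exactly when its summary lies in $G_i$. Therefore

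$$(K,\omega)\in\Phi(W)\iff(K,a_0,1)\in G_p.$$

The pair $(n_{i+1},G_{i+1})$ is a function of $(n_i,G_i,a_i)$ that depends on neither $i$ nor $h$. It ranges over a fixed finite set. A finite automaton can thus store $a_0$, perform this recursion while reading $\omega$, and decide membership. ∎

Let $\mathcal T$ be the regular set of positions all of whose letters meet $\mathcal X_c$.

**Lemma 3 (From the Game to a Certificate).** *Fix $N$. Call $h$ good if, from every position of $\mathcal T$ of length $p$, one can force a visit to $\mathcal T$ at some time in $\{1,\dots,Np\}$ using admissible inputs. Then one finite-type RK-CBC for radius $r'$ covers every good $h$.*

*Proof.* By Lemma 2, $Y=\Phi^N(\mathcal T)$ is regular. At a good length $p$, we have $\mathcal T\subseteq\operatorname{Pre}(\mathcal T_{Np-1})$, and hence

$$Y=\mathcal T\cup\operatorname{Pre}(\mathcal T_{Np-1})\subseteq\operatorname{Pre}(Y).$$

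Remove from $Y$ all positions whose length occurs in $Y\setminus\operatorname{Pre}(Y)$. The remaining set $W$ is regular and contains $\mathcal T$ at every good length. Since moves preserve length, $W\subseteq\operatorname{Pre}(W)$.

Let $\mu$ and $P$ describe $W$. Put $\mu(x)=\mu([x])$, and let $b$ vanish exactly on $P$. Suppose that $b(K,\mu(a)m\mu(a'))=0$, and choose a word $\omega$ with $\mu(\omega)=m$. Then $(K,a\omega a')\in W$, so some admissible $\sigma$ satisfies

$$b(K^+,\mu(a^+)\mu(a)m)=0$$

for all its outcomes. Let $F$ return $\bar\sigma$, and let $\nu$ be the mode update of the game.

Suppose that $\theta$ belongs to a cell $\gamma\in K$. By the first inclusion in (10), every true successor lies in $E(\gamma,a,a',\sigma)\subseteq\mathcal S$. Its cell therefore gives an outcome with $\gamma\in K^+$. This proves (9). Finally, $\mathcal X_a\subseteq\mathcal X_c$, so every good $h$ is covered. ∎

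### B. Proofs of the Converse Theorems

*Proof of Theorem 4.* Let $h$ be $(r,N)$-recurrent with controller $\pi$. Take $(K,\omega)\in\mathcal T$ of length $p$, and choose an initial history $z$ in $\mathcal X_c^p$ whose cells spell $\omega$. At each step, play the cell containing the input that $\pi$ prescribes for $z$. After an outcome $(K^+,a^+)$, extend $z$ by $\bar a^+$.

Modes only shrink and never become empty. By the second inclusion in (10), for every $\gamma$ in the current mode, $z$ is a closed-loop trajectory of plant $\bar\gamma$ with disturbances of norm at most $r$.

Until $z$ returns to $\mathcal X_c^p$, all of its possible next states lie in $\mathcal S$. By (10), the chosen input is therefore admissible. The return occurs within $Np$ steps, and the position then lies in $\mathcal T$. Thus $h$ is good, and Lemma 3 applies. ∎

*Proof of Theorem 5.* Let $\sigma(a,a')$ be the cell of $F_0(\bar a,\bar a')$, and use it as the strategy. A *$\gamma$-run* is a sequence of state cells whose initial $p$ cells meet $\mathcal X_c$, and in which $a(k)$ meets

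$$E\big(\gamma,a(k-1),a(k-p),\sigma(a(k-1),a(k-p))\big)\qquad\text{for }k\ge1.$$

By (10), the representatives of a $\gamma$-run form a closed-loop trajectory with disturbances of norm at most $r$. Each play from $\mathcal T$ is a $\gamma$-run for every $\gamma$ in its current mode. For $h\ge h_0$, the strategy is therefore always admissible, and $a(k)$ meets $\mathcal X_c$ for $k\ge\tau(h)$.

Arrange a run of $Np$ steps in an array with rows $0,\dots,N$ and columns $1,\dots,p$, placing $a((j-1)p+i)$ in entry $(j,i)$. An entry below row $0$ is constrained by the entry above it and by its left neighbor. In the first column, the last entry of the preceding row takes the place of that neighbor. Hence, if columns $i<i'$ are equal, deleting columns $i+1,\dots,i'$ gives a $\gamma$-run for a smaller delay.

Suppose that, for some $h\ge h_0$, a run has a *bad* column, meaning that its bottom entry does not meet $\mathcal X_c$. Choose such a run with $h$ minimal. We claim that

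$$h\le h_0+2|Q|^{N+1}.$$

Otherwise, more than $|Q|^{N+1}$ of the columns with index above $h_0$ lie strictly on one side of the bad column. Two of them are equal. The corresponding deletion keeps the bad column and at least $h_0+1$ columns, contradicting minimality.

The bad entry occurs after time $(N-1)p$, so $\tau(h)/p>N-1$. Fix $\varepsilon>0$ with $\varepsilon\log|Q|<1$. By hypothesis, there is a constant $C$ with $\tau(h)/p\le C+\varepsilon\log h$ for all $h\ge h_0$. Therefore

$$N-1<C+\varepsilon\log\big(h_0+2|Q|^{N+1}\big),$$

which is false for large $N$. For such an $N$, no bad column exists, so every $h\ge h_0$ is good. Lemma 3 completes the proof. ∎

**Remark 4.** The monoid constructed here may grow as a tower of exponentials in $N$. Theorems 4 and 5 establish that the dependence on $h$ can be removed, but they do not give a practical size bound.

## V. Case Study

Both case studies are analytical. The first separates delay compression from the certificate (1). The second shows that Theorem 5 is sharp.

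### A. Case Study 1: Cancellation Across the Delay

Consider the following system, built from a classical nilpotent matrix pencil:

$$\begin{aligned}x_1(k)&=x_2(k-1)+w_1(k),\\x_2(k)&=x_1(k-p)-x_3(k-1)+w_2(k),\\x_3(k)&=x_2(k-p)+w_3(k).\end{aligned}$$

Take $\mathcal X_a=[-1,1]^3$, $\mathcal S=[-5,5]^3$ and $\|w\|_\infty\le1$. For $1\le k\le p$, we have $|x_2(k)|\le4$. For $k>p$, the two occurrences of $x_2(k-p-1)$ cancel, and $|x_2(k)|\le3$. Hence $r^*((1,p),\infty)\ge1$ for every $p\ge2$.

Here $c=20$. If $\sqrt\delta<1$ and $R\ge20/(1-\sqrt\delta)$, one run of Algorithm 1 succeeds and certifies every $h\ge R-1$.

In contrast, no certificate (1) exists for any $h$. Let $\mathcal A_0$ and $\mathcal A_1$ be the matrices of the two lags. With $w=0$, the decrease condition of [1] reads

$$\|\mathcal A_0x+\mathcal A_1y\|_P^2\le\lambda(1-\kappa)\|x\|_P^2+\kappa\lambda^{h+1}\|y\|_P^2,$$

where $\|x\|_P^2=x^\top Px$. It makes both matrices strict contractions in the same norm. This is impossible because $\mathcal A_0\mathcal A_1e_1=e_1$.

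### B. Case Study 2: The Threshold $h\log h$

We construct a known scalar polynomial system without input that is robustly safe for all $h\ge1$ and settles in time $O(h\log h)$. For all large $h$, every finite-type certificate covering $h$ will need $|\mathbb M|>\log_2(h+1)$.

*A finite machine.* A finite control moves around a circular tape of $p$ cells, reading and rewriting one cell per step. Let the letter $a(k)$ record its control state and the symbol just written. Then $a(k)=g(a(k-1),a(k-p))$ for a finite table $g$ that does not depend on $p$. From the history consisting only of the letter *start*, the machine does the following.

1. In one lap, flag the first cell and mark every cell. The flag identifies the beginning of later laps.
2. In each lap, erase the first, third, fifth, and so on, of the remaining marks. Also put a token on the first token-free cell. Repeat until no mark remains.
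3. In one lap, and in a single control state, mark every cell again.
4. Repeat the erasing laps until no mark remains, now removing one token per lap if there is one.
5. Enter the letter *alarm* if a token remains, and the letter *rest* otherwise.

We also let $g$ return *rest* whenever either argument is *rest*.

Steps 2 and 4 each take $q=\lfloor\log_2p\rfloor+1\le p$ laps. The machine thus never raises the alarm, and it is at rest after $2q+2$ laps. Any other initial history over $\{\textit{start},\textit{rest}\}$ leads to rest during the first lap.

*A polynomial realization.* Number the letters $0,\dots,J$, with *rest* equal to $0$ and *alarm* equal to $J$. Let $f_0$ be a polynomial that interpolates $g$ on the integer grid. Let $\psi$ be a polynomial with $\psi(a)=a$ and $\psi'(a)=0$ at every letter.

Then $f=\psi\circ f_0$ interpolates $g$, has zero gradient on the grid, and satisfies $f(0,0)=0$. For some $\varrho\in(0,1/4]$,

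$$|f(x,y)-g(a,a')|\le\varrho/2\qquad\text{whenever }|x-a|,\ |y-a'|\le\varrho.$$

Consider $x(k)=f(x(k-1),x(k-p))+w(k)$ with $|w|\le\varrho/2$ and $\mathcal S=[-\varrho,J-1+\varrho]$. Let $\mathcal X_a=\mathcal X_c$ be the closed $\varrho$-neighborhood of $\{\textit{start},\textit{rest}\}$. Every trajectory stays within $\varrho$ of a machine run. It is therefore safe and settles in time $O(h\log h)$.

*The lower bound.* Suppose that a certificate for any radius covers $h$, and that $M=|\mathbb M|\le q-1$. Follow the undisturbed trajectory from the all-*start* history to the end of Step 3. Its history, newest letter first, is

$$\beta^{\,p-q}\alpha^{\,q-1}o.$$

Here $o$ is the flagged cell, $\alpha$ is a marked cell with a token, and $\beta$ is a marked cell without one. By (9), the certificate vanishes on this history.

The powers of any element of $\mathbb M$ are periodic from exponent $M$ on, with period at most $M$. Let $e\le M^2$ be the product of the periods of $\mu(\alpha)$ and $\mu(\beta)$. For large $p$, we have $p-q-e\ge M$. Hence

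$$\beta^{\,p-q-e}\alpha^{\,q-1+e}o$$

has the same length and the same image in $\mathbb M$, so the certificate vanishes on it too. This history has $q+e$ tokens, and Step 4 removes only $q$. The trajectory reaches $J\notin\mathcal S$, which contradicts (9).

Thus $|\mathbb M|\ge q>\log_2(h+1)$ for all large $h$. In particular, $o(h\log h)$ cannot be replaced by $O(h\log h)$ in Theorem 5.

**Remark 5.** The same realization applies to a machine that raises the alarm exactly when $p$ is odd. The resulting plant has a convex safe set, yet its safety margin does not converge as $h\to\infty$. Theorem 2 therefore cannot be extended from the scheduled system to all exact polynomial dynamics.

## VI. Conclusion

For parameter-varying systems with convex constraints, long state delays affect the optimal safety margin, up to $c/R$, only through the signs of their integer combinations with coefficients smaller than $R$. This yields a design of delay-independent size, an explicit controller, and the optimal error order $H^{-1/d}$ for plant-independent surrogate lags of length $H$.

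For exact polynomial dynamics with one delay, a linear return time and an arbitrarily small disturbance margin give one finite Krasovskii certificate for all the delays concerned. For a fixed feedback, the settling-time threshold for this converse is $h\log h$. Smaller certificates in the exact polynomial case, and the corresponding threshold for history-dependent controllers, remain open.
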